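# Propagation of Hidden Information along Paths in Knowledge Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each vertex of a network carries an independent Gaussian vector of $M$ hidden tastes, and each edge reports the exact overlap of two such vectors. We ask how much can be predicted on a prescribed network, which need not be random. For large $M$ and *every* network with degrees at most $(1/4-\varepsilon)M$, we bound the predictability of an overlap by a sum over connecting paths, up to an error exponentially small in $M$. For bipartite networks with degrees at most $M/9$, a bound with worse constants holds with no error term. On regular networks without dense spots we locate the onset of macroscopic prediction as $M\to\infty$. An arbitrarily small fraction of disclosed tastes makes a finite part of every taste predictable if the ratio of degree to $M$ tends to a limit above one, and fails to do so if the limit is below one. The main tool is an exact inequality obtained by replacing one customer with three independent copies.

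---

A recommendation service rests on the belief that opinions can be relayed. What one customer thinks of a second, and the second of a third, should say something about the first and the third. Each relay loses information, but a large community offers a great many routes between two of its members. The value of the service depends on which effect wins. The answer should not presuppose that acquaintances are made at random, since real communities are full of cliques and short loops.

Maslov and Zhang [1] posed this problem for *knowledge networks*, in which opinions are scalar products of hidden $M$-dimensional tastes. They argued that a chain of $L$ known opinions carries a correlation of order $M^{-(L-1)/2}$, so that useful prediction needs exponentially many chains. They also identified two transitions: percolation at mean degree $1$, and rigidity at mean degree about $2M$. Our purpose is to turn their picture of chains into theorems that hold for all methods of prediction. We prove a sum-over-paths bound on every network with degrees below $(1/4-\varepsilon)M$, for large $M$. On regular networks without dense spots we show that a few disclosed tastes begin to have a macroscopic effect at degree $(1+o(1))M$, half of the rigidity value.

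We work with the Gaussian model of [1]. The network $G$ is a finite simple graph with $N$ vertices, $K$ edges and degrees at most $\Delta$. Its vertices carry independent standard Gaussian vectors $r_i\in\mathbb R^M$. The matchmaker knows $G$ and the list $Y$ of exact overlaps $\Omega_{ij}=r_i\cdot r_j$ along its edges. The lengths $|r_i|$ are not reported. For $u\ne v$, the *predictability*
$$\pi_{uv}=\frac1M\,\mathbb E\big[\mathbb E(\Omega_{uv}\mid Y)^2\big]$$
is the fraction of the variance of $\Omega_{uv}$ that the best predictor explains. It is a squared correlation, so the chain law of [1] reads $\pi_{uv}\approx M^{-(L-1)}$.

A common rotation of all tastes leaves $Y$ unchanged. To speak of the tastes themselves, we let a set $S$ of customers disclose their vectors $r_S$, and put
$$m_u=\mathbb E(r_u\mid Y,r_S),\qquad q_u(S)=\frac1M\,\mathbb E|m_u|^2 .$$
For $u\notin S$ define the path sum
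$$Z_z(u,S)=\sum_\gamma z^{L(\gamma)} .$$
Here $\gamma$ runs over the self-avoiding paths that start at $u$ and stop on first reaching $S$, and $L(\gamma)$ is the number of edges. Upper bounds on $\pi$ and $q$ remain valid if the reports are rounded or corrupted by independent noise.

Much has been learned since [1] about *random* networks. There are replica predictions for the optimal error [2], and spectral methods [3,4] that succeed above a threshold of Kesten–Stigum type [5]. Peled [6] has determined the rigidity transition for distance constraints in every fixed dimension. For a *prescribed* network the established tool is information percolation [7–9]. It compares each report with a bond that is open with a probability set by the strength of the noise. An exact real overlap has no noise, so a direct application opens every bond. Exactness has real consequences here: $M$ exact reports from disclosed customers determine a taste completely. We know of no earlier path bound for exact overlaps on general networks.

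**Theorem 1.** *For $0<\varepsilon<1/4$ there are $\kappa>0$ and $M_0$ with the following property. Let $M\ge M_0$, let $G$ be any network with $\Delta\le(1/4-\varepsilon)M$, and put $z=(1+\varepsilon)(\sqrt M-\sqrt\Delta)^{-2}$. Then for all $u\notin S$ and $v\neq u$,*
$$q_u(S)\le Z_z(u,S)+e^{-\kappa M},\qquad \pi_{uv}\le M\,Z_z(u,\{v\})+e^{-\kappa M}. \tag{1}$$

No assumption is made on $N$ or on short loops. One has $z\Delta\le1-\varepsilon$ and $Mz\le5$. There are at most $\Delta^{L-1}$ paths of length $L$ between two given vertices, and at most $K\Delta^{L-1}$ in the whole network. Therefore
$$\pi_{uv}\le\frac5\varepsilon(z\Delta)^{{\rm dist}(u,v)-1}+e^{-\kappa M},\qquad
\sum_{u<v}\pi_{uv}\le\frac{5K}\varepsilon+N^2e^{-\kappa M}.$$
Up to the last term, $K$ known opinions are worth only $O(K)$ opinions in total, however cleverly they are placed within the degree bound. When $\Delta\ll M$, the weight of a path in (1) is the chain law of [1], up to a factor arbitrarily close to one per edge.

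Two facts will be used repeatedly. First, for $n\le M$ all singular values of an $n\times M$ standard Gaussian matrix lie in
$$\big[\sqrt M-\sqrt n-x,\ \sqrt M+\sqrt n+x\big] \tag{2}$$
except with probability at most $2e^{-x^2/2}$ [10]. Second, let $R_S$ be the matrix with rows $r_v$, $v\in S$. For $u\notin S$ and any $\Lambda>0$,
$$\sum_{v\in S}\pi_{uv}\le\Lambda\,q_u(S)+\mathbb E\big[\|R_S\|^2;\ \|R_S\|^2>\Lambda\big], \tag{3}$$
where $\|\cdot\|$ is the operator norm. Indeed, Jensen's inequality gives $M\sum_{v\in S}\pi_{uv}\le\mathbb E|R_Sm_u|^2$, and $\mathbb E(|m_u|^2\mid r_S)\le M$.

The obstacle to proving (1) is that $m_u$ may be a very rough function of the reports. The following lemma bounds it by an expression of the kind found in linear regression. Let $G^+$ be the network in which $u$ is replaced by three nonadjacent copies. The copies have independent tastes, and each is joined to all the neighbors of $u$.

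**Lemma 1.** *Let $u\notin S$ have $n\le M$ neighbors. Let $R$ be the $n\times M$ matrix of their tastes, and let $\Gamma=RR^{\mathsf T}$. Let $R^+$ be the conditional mean of $R$ given $r_S$ and the reports of $G^+$. Then*
$$\mathbb E|m_u|^2\le\mathbb E\operatorname{Tr}\big[(R^+)^{\mathsf T}\Gamma^{-1}R^+\big]. \tag{4}$$

*Proof.* Let $D$ consist of $r_S$ and the reports not involving $u$. The data of $G$ are $(y,D)$ with $y=Rr_u$. The data of $G^+$ are $(y_1,y_2,y_3,D)$ with $y_a=Rg_a$, where $g_1,g_2,g_3$ are the tastes of the copies.

Take a smooth, compactly supported function $f(y,D)$ with values in $\mathbb R^M$. Define an $n\times M$ matrix by
$$B_{k\alpha}=\int\frac{\partial f_\alpha}{\partial y_k}\,(s_1y_1+s_2y_2+s_3y_3,\ D)\,ds ,$$
where $ds$ is the uniform probability measure on the unit sphere of $\mathbb R^3$. This matrix can be computed from the data of $G^+$. For each $s$, the vector $g_s=\sum_as_ag_a$ is standard Gaussian and independent of $(R,D)$. Gaussian integration by parts in $r_u$ therefore gives
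$$\mathbb E[r_u\cdot f]=\mathbb E\sum_{k,\alpha}R_{k\alpha}\frac{\partial f_\alpha}{\partial y_k}
=\mathbb E\operatorname{Tr}[R^{\mathsf T}B]=\mathbb E\operatorname{Tr}[(R^+)^{\mathsf T}B]. \tag{5}$$

Although $B$ contains derivatives of $f$, its size is controlled by $f$ itself. Fix $R$, $D$ and $\alpha$, and put $\phi(g)=f_\alpha(Rg,D)$. Column $\alpha$ of $R^{\mathsf T}B$ is $\int\nabla\phi(g_s)\,ds$. Let $\psi(t)=\mathbb E[\phi(g)\phi(g')]$, where $g$ and $g'$ are jointly Gaussian standard vectors with cross-covariance $tI$. By Price's formula [11],
$$\psi'(t)=\mathbb E[\nabla\phi(g)\cdot\nabla\phi(g')].$$
The vectors $g_s$ and $g_{s'}$ have $t=s\cdot s'$. In three dimensions, $s\cdot s'$ is *uniformly* distributed on $[-1,1]$. Hence
$$\mathbb E\Big|\int\nabla\phi(g_s)\,ds\Big|^2=\frac12\int_{-1}^1\psi'(t)\,dt=\frac{\psi(1)-\psi(-1)}2\le\mathbb E\,\phi^2 .$$
Summing over $\alpha$ and averaging over $(R,D)$ gives $\mathbb E\operatorname{Tr}[B^{\mathsf T}\Gamma B]\le\mathbb E|f|^2$. The Cauchy–Schwarz inequality in (5) now yields
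$$\big(\mathbb E[r_u\cdot f]\big)^2\le\mathbb E|f|^2\;\mathbb E\operatorname{Tr}\big[(R^+)^{\mathsf T}\Gamma^{-1}R^+\big].$$
Smooth compactly supported functions are dense in $L^2$ of the law of $(y,D)$. Letting $f\to m_u$ proves (4). ∎

*Proof of Theorem 1.* Take a small $\delta=\delta(\varepsilon)>0$, and put
$$T=\lfloor\delta M\rfloor,\qquad z_0=\big(\sqrt M-\sqrt{\Delta+2T}-\delta\sqrt M\big)^{-2},$$
$$\theta=z_0(\Delta+2T),\qquad z_1=z_0\Big(1+\frac{2Tz_0}\varepsilon\Big).$$
Since $\sqrt\Delta/(\sqrt M-\sqrt\Delta)\le1-2\varepsilon$, we can choose $\delta$ so that
$$\Delta+2T\le M/3,\qquad\theta\le1-\varepsilon,\qquad(1+\delta)z_1\le z .$$

We first turn (4) into a linear recursion. Let $u$ be an undisclosed vertex of degree $n\le\Delta+2T$ in any network, and let $\lambda$ be the least eigenvalue of $\Gamma$. By (2), the event $\lambda<1/z_0$ has probability at most $2e^{-\delta^2M/2}$. Each diagonal entry of $\Gamma^{-1}$ is the inverse of a $\chi^2_{M-n+1}$ variable, so for $M\ge 9$
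$$\|\lambda^{-1}\|_{L^2}\le\|\operatorname{Tr}\Gamma^{-1}\|_{L^2}\le\frac n{M-n-3}\le1 .$$
By Jensen's inequality, $\operatorname{Tr}[(R^+)^{\mathsf T}R^+]$ has $L^4$ norm $O(M^2)$. On the exceptional event we apply Hölder's inequality with exponents $4,2,4$. This gives
$$q_u\le z_0\sum_{k\sim u}q_k^++\zeta,\qquad\zeta=O\big(Me^{-\delta^2M/8}\big), \tag{6}$$
where $q_k^+$ is computed in $G^+$.

Now apply (6) to each $q_k^+$ in turn, and continue for $T$ steps. Stop at vertices of $S$, where $q=1$. Each step adds two vertices, so all degrees stay at most $\Delta+2T$.

The resulting terms are indexed by walks in $G$. If a walk has already left a vertex $w$ a total of $i$ times, then $w$ has $1+2i$ interchangeable copies. A walk of length $\ell$ that visits each $w$ exactly $n_w$ times therefore has weight
$$z_0^\ell\prod_{w:\,n_w\ge1}1\cdot3\cdots(2n_w-1). \tag{7}$$
The total weight of the walks of length $\ell\le T$ is at most $\theta^\ell$. Consequently
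$$q_u(S)\le W+\theta^T+\zeta/\varepsilon, \tag{8}$$
where $W$ is the total weight of the walks of length at most $T$ that stop on first reaching $S$.

It remains to erase the loops. Given such a walk, put $w_0=u$, and let $w_{i+1}$ be the vertex that follows the last visit to $w_i$. This defines a self-avoiding path $\gamma=(w_0,\dots,w_L)$. The walk is $\gamma$ with a closed walk, possibly empty, inserted at each of $w_0,\dots,w_{L-1}$. Call the steps of these closed walks *loop steps*.

Fix $\gamma$ and distribute the integer factors in (7) as follows. The start and the steps of $\gamma$ receive the factor $1$. A loop step arriving at $w$ receives
$$1+2\cdot\mathbf 1_{w\in\gamma}+2\,\#\{\text{earlier loop steps arriving at }w\}.$$
Whatever the history, one such factor is at most $2T$, and their sum over the possible arrivals is at most $\Delta+2T$. The last step of a closed walk has a prescribed arrival. So the closed walks inserted at any one place have total weight at most
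$$1+2Tz_0\sum_{\ell\ge2}\theta^{\ell-1}\le z_1/z_0 .$$
It follows that $W\le Z_{z_1}(u,S)$. Together with (8), this proves the first bound in (1), even with $z_1$ in place of $z$. The second bound follows from (3) with $S=\{v\}$ and $\Lambda=(1+\delta)M$. ∎

The constant $1/4$ comes from the least eigenvalue of $\Gamma$, which allows for the worst use of correlations among neighbors. We now obtain the optimal constant when short loops are scarce. Let $A$ be the adjacency matrix of $G$, and define
$$\tau=M^{-2}\max_{a,b}(A^3)_{ab},$$
where $a=b$ is allowed. A sequence of networks with degrees $O(M)$ has *no dense spots* if $\tau\to0$. This holds whenever any two vertices have $o(M)$ common neighbors. Examples are hypercubes, high-dimensional tori and all graphs without four-cycles. Neither expansion nor a tree-like local structure is required.

**Theorem 2.** *Let $0<\varepsilon<1$ and $M\ge4/\varepsilon$. On every network with $\Delta\le(1-\varepsilon)M$, for all $u\notin S$,*
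$$q_u(S)\le\frac4\varepsilon\Big[Z_{1/M}(u,S)+\frac\tau{\varepsilon^2}+\frac1M\Big]. \tag{9}$$
*Moreover, with $C_\varepsilon$ depending only on $\varepsilon$,*
$$\frac1{N-1}\sum_{v\ne u}\pi_{uv}\le C_\varepsilon\Big(\frac MN+\tau+\frac1M\Big). \tag{10}$$

*Proof.* The mutual information between $r_u$ and exact data can be infinite, so we measure it along one random direction. Let $a$ be a uniform unit vector of $\mathbb R^M$, independent of everything else, and put
$$J(G,S,u)=I(a\cdot r_u;\ Y,r_S\mid a).$$
The mean conditional variance of $a\cdot r_u$ is $1-q_u(S)$. A Gaussian has the largest entropy for a given variance, so $J\ge-\frac12\ln(1-q_u)$, and thus $q_u\le2J$.

Suppose that $u$ has $t$ neighbors in $S$, and that its other neighbors are $k_1,\dots,k_n$. Put
$$J_i=J\big(G-u,\ S\cup\{k_1,\dots,k_{i-1}\},\ k_i\big).$$
We claim that
$$J(G,S,u)\le\frac t{2(M-t-2)}+\frac1{M-t}\sum_{i=1}^n\Big(J_i+\frac1{M-2}\Big). \tag{11}$$
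By induction on the number of vertices we may assume that the $J_i$ are finite.

Let $H$ consist of $r_S$ and the $t$ reports between $u$ and $S$. Let $P$ be the projection onto the orthogonal complement of the tastes of those $t$ neighbors. Given $H$, the vector $r_u$ is a known vector plus a standard Gaussian in the range of $P$. Since $|Pa|^2$ has a beta distribution,
$$I(a\cdot r_u;H\mid a)=-\tfrac12\mathbb E\ln|Pa|^2\le\tfrac12\ln\frac{M-2}{M-t-2}\le\frac t{2(M-t-2)} .$$
Complete $Pa/|Pa|$ to a uniformly random orthonormal basis of the range of $P$. Given $H$, the $M-t$ coordinates of $r_u$ in this basis are independent. The informations that $Y$ carries about independent variables add up to at most the information about all of them. By symmetry,
$$I(a\cdot r_u;Y\mid H,a)\le\frac{I(r_u;Y\mid H)}{M-t}.$$

Let $D$ again consist of $r_S$ and the reports not involving $u$. Let $R$ have rows $r_{k_1},\dots,r_{k_n}$, and put $y=Rr_u$. The vector $r_u$ is independent of $(R,D)$. With $h$ denoting differential entropy,
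$$I(r_u;Y\mid H)=h(y\mid D,H)-h(y\mid D,r_u).$$
The first term is at most $\frac n2\ln(2\pi eM)$. For the second, write $r_u=|r_u|\,a'$, where $a'$ is uniform and independent of $(R,D)$. Apply the chain rule to the coordinates of $y$. In the $i$th term, condition on the whole vectors $r_{k_1},\dots,r_{k_{i-1}}$, which can only lower the entropy. This gives
$$h(y\mid D,r_u)\ge n\,\mathbb E\ln|r_u|+\sum_i\big[\tfrac12\ln(2\pi e)-J_i\big].$$
Finally,
$$\tfrac12\mathbb E\ln\frac M{|r_u|^2}\le\tfrac12\ln\frac M{M-2}\le\frac1{M-2}.$$
These estimates prove (11).

Enlarging $S$ can only increase $J$. Disclosing all neighbors in (11), and using $M-\Delta-2\ge\varepsilon M/2$, shows that $J\le1/\varepsilon$ at every undisclosed vertex. Insert this bound into (11), together with
$$\frac1{M-t}=\frac1M+\frac t{M(M-t)},\qquad n\le M-t .$$
The result is
$$J(G,S,u)\le\frac{2t}{\varepsilon M}+\frac2M+\frac1M\sum_iJ_i . \tag{12}$$

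We iterate (12) to the end. As in Weitz's construction for spin systems [12], the terms are indexed by self-avoiding paths $(w_0=u,\dots,w_\ell)$, along which some neighbors of earlier vertices have been disclosed. Such a path avoids $S$ and has weight $M^{-\ell}$. The terms $2/M$ add up to at most $2/(\varepsilon M)$.

A disclosed neighbor of $w_\ell$ contributes $(2/\varepsilon)M^{-\ell-1}$. Those in $S$ contribute at most $(2/\varepsilon)Z_{1/M}(u,S)$ in total. Any other disclosed neighbor is adjacent to some $w_i$ with $i<\ell$, and closes a cycle of length $p=\ell-i+2\ge3$ through $w_i$. There are at most $\Delta^{p-3}\tau M^2$ closed walks of length $p$ from a given vertex. So these neighbors contribute at most
$$\frac2\varepsilon\sum_{i\ge0}\sum_{p\ge3}\frac{\Delta^i\,\Delta^{p-3}\,\tau M^2}{M^{i+p-1}}\le\frac{2\tau}{\varepsilon^3}.$$
Since $q_u\le2J$, this proves (9).

For (10) we may assume $N>M$. Take for $S$ a uniformly random set of $M$ vertices other than $u$. The mean of $Z_{1/M}(u,S)$ is then at most $M/[\varepsilon(N-1)]$. Apply (3) with $\Lambda=9M$, average over $S$, and divide by $M$. The last term in (3) is exponentially small by (2). ∎

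To see that the constant $1$ cannot be improved, we construct predictors by averaging over paths, as is done for group synchronization in [13]. The second moment is governed by intersections of paths, as in [14]. For a self-avoiding path $\gamma=(u,w_1,\dots,w_L)$ put
$$x_\gamma=\Omega_{uw_1}\Omega_{w_1w_2}\cdots\Omega_{w_{L-1}w_L}\,r_{w_L}=Q_{w_L}\cdots Q_{w_1}r_u,\qquad Q_w=r_wr_w^{\mathsf T}.$$
The matchmaker can compute $x_\gamma$ if $w_L\in S$. If $\gamma$ and $\gamma'$ share $k$ vertices other than $u$, then
$$\mathbb E[r_u\cdot x_\gamma]=M,\qquad\mathbb E[x_\gamma\cdot x_{\gamma'}]\le M(M+2)^k. \tag{13}$$
The first relation follows from $\mathbb EQ_w=I$. For the second, the same identity removes all unshared vertices. One then applies Cauchy–Schwarz and $\mathbb EQ_w^2=(M+2)I$.

Two consequences show how close Theorem 1 is to optimal. The product of the overlaps along a single path of length $L$ from $u$ to $v$ gives $\pi_{uv}\ge(M+2)^{-(L-1)}$. On a tree with $b>M+2$ children per vertex, averaging $x_\gamma$ over one generation $S$ gives $q_u(S)\ge1-(M+2)/b$ at the root, at every depth. So the constant $1/4$ cannot be replaced by any number above $1$. The next theorem shows that all regular networks without dense spots share this threshold.

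**Theorem 3.** *Let $M\to\infty$ along any sequence of $d$-regular networks with $\tau\to0$ and $d/M\to c\in(0,\infty)$. Let each customer disclose independently with a fixed probability $\eta>0$. Let $\bar q$ be the mean of $q_u(S)$ over the disclosures, for any choice of $u$. Then*
$$\limsup\bar q\le C_c\,\eta\quad\text{if }c<1,\qquad\qquad\liminf\bar q\ge1-\frac1c\quad\text{if }c>1,$$
*where $C_c$ depends only on $c$. The second bound does not depend on $\eta$.*

*Proof.* For $c<1$, use (9) with $\varepsilon=(1-c)/2$. The event $u\in S$ has probability $\eta$. Outside it, the mean of $Z_{1/M}(u,S)$ is at most $\eta/\varepsilon$.

For $c>1$, fix $L$, and let $\gamma,\gamma'$ be independent simple random walks of length $L$ from $u$. Each is self-avoiding with probability $1-O(L^2/d)$. Let $x$ be the average over $\gamma$ of
$$\eta^{-1}\,\mathbf 1[\gamma\text{ is self-avoiding and }\gamma_L\in S]\;x_\gamma .$$
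From now on expectations include the disclosures. By (13), $\mathbb E[r_u\cdot x]=(1-o(1))M$, and
$$\mathbb E|x|^2\le M\,\mathbb E\Big[(M+2)^k\big(1+\eta^{-1}\mathbf 1_{\gamma_L=\gamma'_L}\big);\ \text{both walks self-avoiding}\Big]. \tag{14}$$

Expand $(M+2)^k=(1+(M+1))^k$ over subsets of the shared vertices. A subset of size $p$ is described by a matching between two $p$-element sets of times $I,I'\subset\{1,\dots,L\}$. Its contribution is at most $(M+1)^p$ times the probability that the walks agree at the matched times. The matching $\{(1,1),\dots,(p,p)\}$ has probability $d^{-p}$. We show that every other matching has probability $o(d^{-p})$.

Let $\Pi=A/d$. All entries of $\Pi^j$ are at most $1/d$ for $j\ge1$. For $j\ge3$ they are at most $\tau M^2/d^3=o(1/d)$. Let $C(I)$ be the probability that $\gamma_i=\gamma'_i$ for all $i\in I$. By the Markov property and the symmetry of $\Pi$,
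$$C(I)\le\prod_g\max_w(\Pi^{2g})_{ww},$$
where $g$ runs over the $p$ gaps between consecutive elements of $\{0\}\cup I$. Thus $C(I)\le d^{-p}$, and $C(I)=o(d^{-p})$ unless $I=\{1,\dots,p\}$. By Cauchy–Schwarz, a matching has probability at most $\sqrt{C(I)C(I')}$.

This leaves $I=I'=\{1,\dots,p\}$ with a matching other than the identity. Let $i$ be the first time not matched to itself, and let $j>i$ be its partner. Then $\gamma'_j=\gamma_i$ is adjacent to $\gamma'_{i-1}=\gamma_{i-1}$. The walk $\gamma'$ has such a chord with probability at most $d\max_w(\Pi^{j-i+2})_{ww}=o(1)$. Given $\gamma'$, the first $p$ steps of $\gamma$ are prescribed, which costs $d^{-p}$. The probability is again $o(d^{-p})$.

The term of (14) with $\gamma_L=\gamma'_L$ equals $(M+2)/(M+1)$ times the same expansion, restricted to matchings that contain $(L,L)$. Only the full identity matching survives there. Since $L$ is fixed, the number of matchings is bounded, and
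$$\limsup\frac{\mathbb E|x|^2}M\le\sum_{p=0}^Lc^{-p}+\frac{c^{-L}}\eta .$$
By Cauchy–Schwarz, $M\bar q\ge(\mathbb E[r_u\cdot x])^2/\mathbb E|x|^2$. Letting $L\to\infty$ completes the proof. ∎

We return at last to the readers and books that motivated [1]. On a bipartite network the unknown tastes supply independent noise on the edges. This removes the additive error of (1), at the price of worse constants.

**Theorem 4.** *On every bipartite network with $\Delta\le M/9$,*
$$\pi_{uv}\le3M\,Z_{36/M}(u,\{v\}).$$
*In particular, if $\Delta<M/36$, then $\pi_{uv}$ decays exponentially with distance, and*
$$\sum_{u<v}\pi_{uv}\le\frac{108K}{1-36\Delta/M}.$$

For fixed $M$ and $\Delta<M/36$, the mean predictability thus vanishes as $N\to\infty$, even when the network is connected and far above percolation.

*Proof.* The case $\Delta\le1$ is trivial, so let $\Delta\ge2$. Write $r_i=(\xi_i,r'_i)$, where $\xi_i$ is the first coordinate, and let $\sigma_i$ be the sign of $\xi_i$. The coordinates are exchangeable, so
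$$\pi_{uv}=M\,\mathbb E\big[\mathbb E(\xi_u\xi_v\mid Y)^2\big].$$

Reveal all $|\xi_i|$, and reveal $r'_k$ for every book $k$. For a reader $i$, the vector $(r'_i\cdot r'_k)_{k\sim i}$ is now Gaussian with a known covariance, and different readers are independent. Let $\lambda_i$ be the least eigenvalue of this covariance. Split the vector into white noise of variance $\lambda_i$ and an independent Gaussian remainder, and reveal the remainder too. What is left of the reports is
$$|\xi_i\xi_k|\,\sigma_i\sigma_k+\sqrt{\lambda_i}\,g_{ik},$$
with independent standard Gaussians $g_{ik}$.

We apply the theorem of Abbe and Boix [8]; see also [9]. Suppose that products of independent uniform signs are observed along the edges through independent symmetric channels. Then $\mathbb E[\mathbb E(\sigma_u\sigma_v\mid\text{outputs})^2]$ is at most the probability that $u$ and $v$ are connected in an independent bond percolation. The bond $ik$ is open with probability $\mathbb E[\mathbb E(\sigma_i\sigma_k\mid\text{output on }ik)^2]$.

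In our case this probability is $\mathbb E\tanh(s+\sqrt s\,g)\le s$, where $s=\xi_i^2\xi_k^2/\lambda_i$ and $g$ is standard Gaussian. Take a union bound over paths and restore the factor $\xi_u^2\xi_v^2$. Each vertex of a path then contributes $\mathbb E\xi^4=3$, so
$$\pi_{uv}\le M\sum_\gamma3^{L(\gamma)+1}\;\mathbb E\prod_{ik\in\gamma}\lambda_i^{-1}. \tag{15}$$

Each $r'_k$ influences at most $2\Delta$ of the factors $\lambda_i^{-1}$. Finner's inequality [15] states that if each of a family of independent variables influences at most $p$ nonnegative factors, then the mean of their product is at most the product of their $L^p$ norms. By [16, Proposition 10.4], applied to a $\Delta\times(M-1)$ Gaussian matrix,
$$\mathbb P\Big(\lambda_i^{-1}>\frac{e^2M}{(M-\Delta)^2}\,x\Big)\le x^{-(M-\Delta)/2}\qquad(x\ge1).$$
This also covers readers of smaller degree, since adding rows lowers the least eigenvalue. As $M-\Delta\ge8\Delta$, we get
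$$\|\lambda_i^{-1}\|_{L^{2\Delta}}\le2^{1/4}\,\frac{e^2M}{(M-\Delta)^2}\le\frac{12}M .$$
Substitution in (15) proves the first bound. The others follow by counting paths as after Theorem 1. ∎

In summary, the chain picture of Maslov and Zhang limits every method of prediction on networks of small enough degree, even though the reports are exact and the loops are arbitrary. On regular networks without dense spots, it gives the exact large-$M$ threshold for the spreading of disclosed tastes. Three points remain open. With dense spots we have not closed the gap between degrees $M/4$ and $M$. On networks that are not bipartite we have not removed the term $e^{-\kappa M}$. Our converse, Theorem 3, uses disclosed tastes, and prediction of distant overlaps without them must also depend on the global connectivity. It would be interesting to find an analogue of Lemma 1 for discrete features, such as the keys and locks proposed in [1] for interacting proteins.

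---

[1] S. Maslov and Y.-C. Zhang, Phys. Rev. Lett. **87**, 248701 (2001).

[2] Y. Kabashima, F. Krzakala, M. Mézard, A. Sakata and L. Zdeborová, arXiv:1402.1298.

[3] A. Saade, F. Krzakala and L. Zdeborová, arXiv:1506.03498.

[4] C. Bordenave, S. Coste and R. R. Nadakuditi, arXiv:2005.06062.

[5] H. Kesten and B. P. Stigum, Ann. Math. Statist. **37**, 1463 (1966).

[6] Y. Peled, arXiv:2605.25711.

[7] W. Evans and L. J. Schulman, IEEE Trans. Inf. Theory **45**, 2367 (1999).

[8] E. Abbe and E. Boix, arXiv:1806.03227.

[9] Y. Polyanskiy and Y. Wu, arXiv:1806.04195.

[10] K. R. Davidson and S. J. Szarek, in *Handbook of the Geometry of Banach Spaces*, Vol. I (North-Holland, 2001), Theorem II.13.

[11] R. Price, IRE Trans. Inf. Theory **4**, 69 (1958).

[12] D. Weitz, in *Proc. 38th ACM Symposium on Theory of Computing* (2006), p. 140.

[13] E. Abbe, L. Massoulié, A. Montanari, A. Sly and N. Srivastava, arXiv:1706.08561.

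[14] R. Lyons, Ann. Probab. **20**, 2043 (1992).

[15] H. Finner, Ann. Probab. **20**, 1893 (1992).

[16] N. Halko, P.-G. Martinsson and J. A. Tropp, SIAM Rev. **53**, 217 (2011).
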